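# Lower bounds for approximating non-deterministic weighted automata over Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove lower bounds for approximating the expected value and the distribution of a non-deterministic weighted automaton on words drawn from a Markov chain $\mathcal M$. For each fixed limit-average automaton, an algorithm of Michaliszyn and Otop achieves error $\epsilon$ in time polynomial in $|\mathcal M|$ and $1/\epsilon$. We exhibit one three-state automaton for which the problem is #P-hard when $\epsilon$ is given in binary and, under the Exponential Time Hypothesis, cannot be solved in time $|\mathcal M|^{O(1)}(1/\epsilon)^{o(1)}$. With the sum value function, the same automaton is #P-hard for constant $\epsilon$. Three states are necessary for hardness of the expected value: for every fixed two-state automaton, it can be approximated in time polynomial in $|\mathcal M|$ and $\log(1/\epsilon)$.

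When a sum automaton with binary weights is part of the input, both questions are hard for counting the witnesses of a verifier that uses polynomial space and time $n^{O(\log n)}$. The #P upper bound stated for these questions by Michaliszyn and Otop, whose proof has a gap, would therefore imply $\mathrm{DSPACE}(\log^2 n)\subseteq \mathrm P^{\#\mathrm P}$.

## 1 Introduction

A non-deterministic weighted automaton assigns to a word the least value of a run on it. The value of a run is the sum of its weights for finite words, and their limit average for infinite words. When a Markov chain produces the word, the value becomes a random variable. Its expectation and distribution describe the average-case behaviour of a system with respect to a quantitative specification.

*Known bounds.* Michaliszyn and Otop [12] showed that these quantities cannot be computed exactly, and turned to approximation. Their algorithm for limit-average automata is exponential in the automaton, and polynomial in the chain and in $1/\epsilon$. They proved PSPACE-hardness for the limit average and #P-hardness for the sum, and they stated a matching #P upper bound for the sum.

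*The fixed-automaton case.* Both hardness proofs keep the chain fixed and encode the instance in the automaton. In verification, however, the specification is usually small and the system is large. For a fixed $\omega$-regular property or a fixed deterministic weighted automaton, the probability or expected value can be computed exactly in polynomial time [4, 6]. One may therefore hope to replace $1/\epsilon$ by $\log(1/\epsilon)$, perhaps at a higher cost in the automaton. We show that, under standard assumptions, no cost in the automaton achieves this.

#### Our contributions

- We give one automaton with three states and weights $-1,0,1$ whose limit-average approximation problems are #P-hard for $\epsilon$ in binary. Under the Exponential Time Hypothesis (ETH), an algorithm for its expected value that is polynomial in the chain needs a positive power of $1/\epsilon$ (Theorem 5). With the sum value function, the automaton is #P-hard for constant $\epsilon$ (Theorem 6).

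- We show that the number of states is optimal. For a fixed two-state automaton with either value function, the expected value can be approximated in time polynomial in the chain and $\log(1/\epsilon)$ (Theorem 9).

- We strengthen the #P-hardness of [12] for sum automata given in the input with binary weights. Approximation remains hard when the polynomial-time verifier in the definition of #P is allowed time $n^{O(\log n)}$ and polynomial space (Theorem 12). We point out a gap in the proof of the #P upper bound of [12]. Any repair would separate logarithmic space from $\mathrm P^{\#\mathrm P}$ (Corollary 13).

#### Related work

*Other lower bounds.* Approximating the Lyapunov exponent of max-plus matrices is NP-hard when the dimension is unbounded [5]. Counting hardness is known for accumulated costs in Markov chains [8] and for path lengths in probabilistic graphs of pathwidth two [2]. Both results take binary weights from the input. Comparison of max-plus automata with 553 states is undecidable [7], again with weights in the input. Exact probabilistic evaluation for further value functions is studied in [9]. We know of no earlier hardness result for approximation with a fixed automaton.

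*Sources of the techniques.* The encoding of assignments by residues is due to Stockmeyer and Meyer [15]. Testing an equality by two runs with opposite weights is standard [1, 12]. Section 6 splits a computation recursively, as in Savitch's theorem [13]. Its matching of independent random pieces is in the spirit of Arora, Rabani and Vazirani [3]. The new step is to make failed matches harmless inside a weighted automaton. Section 5 builds on the synchronisation idea of [12] and on an algorithm of Stewart, Etessami and Yannakakis [14].

## 2 Preliminaries

**Weighted automata.** A weighted automaton $\mathcal A$ is a non-deterministic finite automaton with a rational weight on each transition. Weights are written in binary. In a *Sum-automaton*, a finite run has the sum of its weights as its value. In a *LimAvg-automaton*, an infinite run has the upper limit of the average weights of its prefixes as its value, and every infinite run is accepting.

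The value $\mathcal L_{\mathcal A}(w)$ is the infimum of the values of the accepting runs on $w$, and is $\infty$ if there are none. An automaton is *total* if every word has an accepting run.

### 2.1 Probabilistic semantics

A Markov chain $\mathcal M$ has finitely many states, an initial state, and edges that carry a letter and a rational probability. We write $|\mathcal M|$ for its size with probabilities in binary. For Sum-automata the chain is *terminating*: it can stop, and stopping is reachable from every state. We write $\mathbb E_{\mathcal M}(\mathcal A)$ for the expectation of $\mathcal L_{\mathcal A}$, and $\mathbb D_{\mathcal M,\mathcal A}(\lambda)$ for the probability that $\mathcal L_{\mathcal A}\le\lambda$.

### 2.2 Computational questions

We use the two approximation problems of [12].

> *Expected value:* given $\mathcal A$, $\mathcal M$ and $\epsilon$, output a rational number within $\epsilon$ of $\mathbb E_{\mathcal M}(\mathcal A)$, or report that it is infinite.
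>
> *Distribution:* given also $\lambda\in\mathbb Q$, output a rational number in $[\mathbb D_{\mathcal M,\mathcal A}(\lambda-\epsilon)-\epsilon,\ \mathbb D_{\mathcal M,\mathcal A}(\lambda+\epsilon)+\epsilon]$.

Hardness always refers to polynomial-time Turing reductions. Counting the satisfying assignments of a 3-CNF formula is #P-hard [16]. ETH [10] asserts that, for some $\sigma>0$, satisfiability of 3-CNF formulas with $v$ variables cannot be decided in time $O(2^{\sigma v})$.

## 3 Basic properties

**Fact 1.** *Suppose that a Markov chain has $N$ states, that its positive probabilities are at least $\mu$, and that a set $T$ is reachable from every state. Then $T$ is avoided for $jN$ steps with probability at most $(1-\mu^N)^j$. In particular, the length of the word produced by a terminating chain has second moment at most $2^{\mathrm{poly}(|\mathcal M|)}$.*

Indeed, from every state some path of length at most $N$ enters $T$.

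**Fact 2.** *Let $Z_1,Z_2,\dots$ be independent and identically distributed, with $|\mathbb E Z_1|\ge\Delta>0$ and variance at most $V$, where $V>0$. Put $k=\lceil 20V/\Delta^2\rceil$. Add up the $Z_i$, stopping after each term with probability $1/(20k)$. With probability at least $0.9$, the sum is non-zero and has the sign of $\mathbb E Z_1$.*

*Proof.* There are fewer than $k$ terms with probability at most $1/20$. Given that there are $R\ge k$ terms, Chebyshev's inequality bounds the probability of a deviation by $R\Delta$ or more by $V/(R\Delta^2)\le1/20$. ∎

If such a sum is the value of an automaton with integer weights, one distribution query with $\lambda=1/2$ and $\epsilon=1/4$ reveals the sign of $\mathbb E Z_1$. The answer is at least $0.65$ for a negative sign and at most $0.35$ for a positive sign.

### 3.1 The longest-block automaton

The automaton $\mathcal A_3$ has states $p,q,q'$. All are accepting, and $p$ is initial. The table lists the transitions as pairs (target, weight).

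| | $a$ | $b$ | $c$ |
|---|---|---|---|
| $p$ | $(p,0)$ | $(p,0),\ (q,0)$ | $(p,1)$ |
| $q$ | $(q,-1)$ | $(q',0)$ | $(p,1)$ |
| $q'$ | $(q',0)$ | $(q',0)$ | $(p,1)$ |

The automaton is total. An *episode* is a word $ba^{x_1}ba^{x_2}\cdots ba^{x_k}c$ with all $x_i\ge0$. A run on an episode starts and ends in $p$ and reads at most one block of $a$'s in state $q$. Its least possible weight is therefore $1-H$, where $H=\max_i x_i$.

**Lemma 3.** *Let $w$ be an infinite sequence of independent, identically distributed episodes with finite expected length $\ell$. Almost surely, the limit-average value of $\mathcal A_3$ on $w$ is $(1-\mathbb EH)/\ell$.*

*Proof.* Take a run that is optimal on every episode. By the strong law of large numbers, its average weight at the ends of episodes tends to $(1-\mathbb EH)/\ell$. The $i$-th episode has length $o(i)$ almost surely, so the limit is the same over all positions. No run has a smaller weight at the end of an episode. ∎

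## 4 The approximation problems for a fixed automaton

**Key ideas.** The chain draws $m$ independent block lengths and checks each against one congruence condition. It has too little memory to compare the lengths. It also lengthens each block by a random bit, and it correlates these bits if all checks succeed. Any $m-1$ of the bits remain independent. Hence the correlation affects the longest block only when all $m$ blocks tie, that is, when one number satisfies all the conditions.

A *system* consists of moduli $n_1,\dots,n_m$ and sets $R_t\subseteq\mathbb Z/n_t\mathbb Z$. Let $\Pi$ be the least common multiple of the moduli. A *solution* is an integer $0\le y<\Pi$ with $y\bmod n_t\in R_t$ for all $t$. Let $\nu$ be the number of solutions, and put $L=\lceil\log_2(8m\Pi^2)\rceil$.

**Lemma 4.** *In time polynomial in $\sum_t n_t$, one can construct a chain that produces one episode, together with rational numbers $h\ge1$ and $\kappa\ge2^{-m(L+1)}$, such that*
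$$|\mathbb EH-h-\kappa\nu|\le\kappa/8. \tag{1}$$
*The chain has $O(L\sum_t n_t)$ states, its positive probabilities are $1/2$ and $1$, and the episode has expected length $\ell=m(L2^L+2)+1$.*

*Proof.* For $t=1,\dots,m$, the chain does the following.

1. It emits $b$.
2. It performs rounds. In each round it emits $a^L$ and tosses $L$ fair coins. It leaves this step after the first round in which all coins show heads. Let $y_t$ be the number of earlier rounds.
3. It chooses a bit $e_t$, and emits $a$ if $e_t=1$ and $b$ otherwise.

Finally it emits $c$. The bits $e_1,\dots,e_{m-1}$ are fair coins. If $y_t\bmod n_t\in R_t$ for every $t$, then $e_m$ is chosen to make $\sum_t e_t$ odd. Otherwise $e_m$ is a fair coin too.

The chain stores $t$, the number of rounds modulo $n_t$, the position in the round and a constant number of flags. This gives the bound on the number of states. Step 2 takes $2^L$ rounds on average, which gives $\ell$.

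Put $r=1-2^{-L}$. The $y_t$ are independent, with $\mathbb P(y_t=y)=2^{-L}r^y$. Let $I$ be the set of indices at which $y_t$ is largest. Then
$$H=L\Big(1+\max_t y_t\Big)+\max_{t\in I}e_t .$$

Let $h$ be the expectation that $H$ would have if all $m$ bits were fair coins. Summing over the possible values of $\max_t y_t$ gives
$$h=L+1+L\sum_{y\ge1}\big(1-(1-r^y)^m\big)-\sum_{y\ge0}\Big(\big(1-\tfrac{1+r}{2}r^y\big)^m-(1-r^y)^m\Big).$$
The last sum is the probability that $e_t=0$ for all $t\in I$. The binomial theorem turns both sums into $O(m)$ geometric series. Thus $h$ is rational and computable in polynomial time.

Now condition on $y_1,\dots,y_m$. The bits $(e_t)_{t\in I}$ are uniformly distributed unless $|I|=m$ and all checks succeed. In that case their maximum is always $1$, whereas for fair coins its expectation is $1-2^{-m}$. Therefore
$$\mathbb EH-h=2^{-m(L+1)}\sum_{i\text{ a solution}}S_i,\qquad\text{where } S_i=\sum_{j\ge0}r^{m(i+j\Pi)} .$$

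We have $S_0\ge S_1\ge\dots\ge S_{\Pi-1}\ge S_0-1$. So every $S_i$ is within $1$ of their mean, which is $1/(\Pi(1-r^m))$. Put
$$\kappa=\frac{2^{-m(L+1)}}{\Pi(1-r^m)} .$$
Since $1-r^m\le m2^{-L}\le1/(8\Pi^2)$ and $\nu\le\Pi$, we obtain $\kappa\ge2^{-m(L+1)}$ and
$$|\mathbb EH-h-\kappa\nu|\le 2^{-m(L+1)}\nu=\kappa\,\nu\,\Pi(1-r^m)\le\kappa/8. \qquad ∎$$

**Encoding formulas.** Take a 3-CNF formula with $v$ variables, and split the variables into $k\ge3$ groups of size at most $\lceil v/k\rceil$. Choose distinct primes $p_1,\dots,p_k\ge2^{\lceil v/k\rceil}$. Represent the assignments to group $i$ by distinct residues modulo $p_i$.

For each triple of groups, form one condition modulo the product of the three primes. It states that the three residues represent assignments, and that these satisfy every clause contained in the three groups. By the Chinese remainder theorem, the resulting system with $m=\binom k3$ conditions has exactly one solution for each satisfying assignment.

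**Theorem 5.** *Consider $\mathcal A_3$ as a fixed LimAvg-automaton, over chains whose positive probabilities are $1/2$ and $1$.*

1. *With $\epsilon$ in binary, approximating the expected value and approximating the distribution are both #P-hard.*
2. *Assume ETH. For every $c_0$ there is $\gamma>0$ such that the expected value cannot be approximated in time $O(|\mathcal M|^{c_0}\epsilon^{-\gamma})$.*

*Proof.* Let $\mathcal M$ repeat the chain of Lemma 4 forever, and put $\epsilon=2^{-m(L+1)}/(8\ell)\le\kappa/(8\ell)$. By Lemma 3, almost every word has value $(1-\mathbb EH)/\ell$. By (1), an $\epsilon$-approximation of this number determines $\nu$ within $1/4$, and hence exactly.

For the distribution, take an integer $j$ and the threshold $\lambda=(1-h-\kappa(j-\frac12))/\ell$. The almost sure value is at most $\lambda-3\epsilon$ if $\nu\ge j$, and at least $\lambda+3\epsilon$ otherwise. Binary search on $j$ finds $\nu$.

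*Part 1.* Encode a formula with $k=v$ and the first $v$ primes. The moduli and their number are polynomial in $v$, so the reduction takes polynomial time.

*Part 2.* Let $k$ be a constant. By Bertrand's postulate, the primes can be chosen to be at most $2^{\lceil v/k\rceil+k}$. Then $L\le2v+O_k(1)$, and the chain has $O_k(v2^{3v/k})$ states. For large $v$ this gives
$$|\mathcal M|\le2^{7v/k}\qquad\text{and}\qquad 1/\epsilon\le2^{k^3v}.$$
The construction takes time $2^{O(v/k)}$, with an absolute constant in the exponent. The supposed algorithm then decides satisfiability in further time $O(2^{(7c_0/k+\gamma k^3)v})$. Choosing first $k$ large and then $\gamma$ small contradicts ETH. ∎

For the sum, repetition magnifies the small term $\kappa\nu$ in (1), so constant precision is already hard.

**Theorem 6.** *Consider $\mathcal A_3$ as a fixed Sum-automaton. Approximating the expected value is #P-hard for $\epsilon=1$. Approximating the distribution is #P-hard for $\lambda=1/2$ and $\epsilon=1/4$.*

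*Proof.* Use the system from Part 1 above. Repeat the episodes, stopping after each with probability $\theta=2^{-m(L+1)}/8$. The expected value is $(1-\mathbb EH)/\theta$. An approximation within $1$ gives $\mathbb EH$ within $\kappa/8$, and hence gives $\nu$.

For the distribution, let $1\le j\le\Pi$. Follow every episode by a geometrically distributed number $G\ge0$ of extra letters $c$, with mean $h-1+\kappa(j-\frac12)$. An episode together with these letters contributes $Z=1-H+G$. By (1), $\mathbb EZ\le-3\kappa/8$ if $\nu\ge j$, and $\mathbb EZ\ge3\kappa/8$ otherwise.

Fact 1 bounds the variance of $Z$ by $2^{\mathrm{poly}(v)}$. The stopping probability in Fact 2 therefore has polynomially many bits. With this probability, one query decides whether $\nu\ge j$, and binary search finds $\nu$. ∎

## 5 Approximating two-state automata in polynomial time

A *probabilistic one-counter automaton* is a finite Markov chain equipped with a non-negative counter. Each step changes the counter by at most one, and the probabilities may depend on whether the counter is zero. Its *termination probability* from $s$ to $s'$ is the probability that, started in state $s$ with counter one, it first reaches counter zero in state $s'$.

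We use the following result of [14]: termination probabilities can be approximated within $\delta$ in time polynomial in the size of the automaton and $\log(1/\delta)$, on a Turing machine.

Throughout this section, weights are integers in $[-W,W]$ for a fixed $W\ge1$. Every fixed automaton has this form after scaling.

**Lemma 7.** *Given a two-state Sum-automaton and a terminating chain whose words it accepts almost surely, the expected value can be approximated in time polynomial in their sizes and $\log(1/\epsilon)$.*

*Proof.* After a prefix of the word, consider the least weight with which each state can be reached. Call a state with the smallest such weight the *leader*, and the other state the *follower*. The *gap* is the difference of their weights, or zero if only one state is reachable.

We build a probabilistic one-counter automaton. Its control stores the state of the chain, the set of reachable states and the leader. Its counter stores the gap $g$.

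If $g\le2W$, the control can read $g$ and compute the effect of the next letter. If $g>2W$, every successor of the leader gets its new weight from the leader. This leaves two cases.

- The leader has exactly one successor, and the other state is reached from the follower. The gap and the leader's weight then change by bounded amounts that do not depend on $g$.
- All reachable states get their weights from the same old state. The new gap is then bounded and does not depend on $g$. The leader's weight changes by a bounded amount, plus $g$ if that old state is the follower. We simulate this by counting down to zero.

Record each unit change of the leader's weight by a step marked $+$ or $-$. When the chain stops, count down to zero, and mark these steps $+$ if the leader is not accepting. The value of the word is $R^+-R^-$, where $R^\pm$ are the numbers of marked steps.

Count-downs remove only what earlier letters added. So a word $u$ takes $O(|u|+1)$ steps. By Fact 1, the number of steps from any configuration with counter zero has first and second moments at most some $\Lambda=2^{\mathrm{poly}}$.

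To approximate $\mathbb ER^+$, abort with probability $\eta$ at each step marked $+$, and empty the counter on aborting. The probability of aborting satisfies
$$\eta\,\mathbb ER^+-\eta^2\Lambda\ \le\ \mathbb E\big(1-(1-\eta)^{R^+}\big)\ \le\ \eta\,\mathbb ER^+ .$$
It suffices to take $\eta=\epsilon/(4\Lambda)$ and compute this probability within $\eta\epsilon/4$.

Observed only when the counter is zero, the process is a finite absorbing Markov chain. Its transition probabilities are affine in the termination probabilities. Its transient part $P$ satisfies $\|(I-P)^{-1}\|_\infty=O(\Lambda)$, since this norm is the largest expected absorption time. Hence polynomially many bits of the termination probabilities determine the absorption probabilities to the required precision, and [14] supplies these bits. The same argument applies to $R^-$. ∎

For the limit average, regard the edges of $\mathcal M$ with positive probability as letters. Form the product graph of $\mathcal M$ and the automaton. Every infinite run eventually stays in one strongly connected component of this graph.

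**Lemma 8.** *Let $C$ be a component of the product of $\mathcal M$ and a two-state LimAvg-automaton. There is a number $\gamma_C$ such that, almost surely, either no run eventually stays in $C$, or the least value of such a run is $\gamma_C$. It can be approximated in time polynomial in $|\mathcal M|$ and $\log(1/\epsilon)$.*

*Proof.* All runs in this proof stay inside $C$. A path of $\mathcal M$ takes a pair $(s,X)$, consisting of a state of the chain and a set of automaton states, to a new pair by the subset construction. Call a pair *rooted* if it is reachable from some $(s,\{q\})$ with $(s,q)\in C$. Choose a rooted pair $(s_*,X_*)$ with $|X_*|$ largest.

*Synchronisation.* If $(s,X)$ is rooted and $q\in X$, then some path takes both $(s,\{q\})$ and $(s,X)$ to $(s_*,X_*)$. To see this, go inside $C$ from $(s,q)$ to the vertex that generates $(s_*,X_*)$, and then follow the generating path. Both resulting pairs are rooted and their sets contain $X_*$. By maximality, both sets equal $X_*$.

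By Fact 1, every rooted pair almost surely either becomes empty or reaches $(s_*,X_*)$. If an empty set is reachable from $(s_*,X_*)$, then almost surely no run stays in $C$, and we put $\gamma_C=0$.

Otherwise, the pairs reachable from $(s_*,X_*)$ form an irreducible chain $(s_t,X_t)$. Start it in its stationary distribution. For each state in $X_t$, consider the least weight of a run of length $t$ from $X_0$ to that state. Let $V_t$ be the smallest of these weights, and let $V_t+D_t$ be the largest.

*Bounding $D_t$.* Let $j\le t$. Suppose that every state of $X_{t-j}$ reaches either no state or every state of $X_t$. We can then follow an optimal run up to time $t-j$ and branch off to any state of $X_t$. Hence $D_t\le2Wj$. For $j>t$ this inequality holds trivially.

Apply synchronisation and Fact 1 to the chain of triples $(s,X',X)$, where $X'\subseteq X$ is the set reached from one state. This chain has $O(|\mathcal M|)$ states, and the conditions $X'=\emptyset$ and $X'=X$ persist once they hold. It follows that $D_t$ has an exponential tail, uniformly in $t$, and that $\mathbb ED_t\le\Lambda$ for some $\Lambda=2^{\mathrm{poly}(|\mathcal M|)}$. By the Borel–Cantelli lemma, $D_t=o(t)$ almost surely.

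*The value.* Let $V'$ be the least weight of a run from $X_t$ over the next $t'$ letters. Then
$$V_t+V'\le V_{t+t'}\le V_t+D_t+V'.$$
By the subadditive ergodic theorem [11], $V_t/t$ converges almost surely and in mean to a constant $\gamma_C$. The sequence $\mathbb EV_t$ is superadditive and $\mathbb EV_t+\Lambda$ is subadditive, so
$$\mathbb EV_t\le\gamma_C\,t\le\mathbb EV_t+\Lambda. \tag{2}$$

By König's lemma, there is an infinite run each of whose prefixes is optimal for its last state. Its weight at time $t$ is within $D_t$ of $V_t$. So the least value of a run from $X_0$ is almost surely $\gamma_C$.

This holds in particular from $(s_*,X_*)$, which has positive stationary probability. By the strong Markov property, it holds almost surely from every time and every vertex of $C$ at which an infinite run in $C$ starts. Finite prefixes do not affect the limit average, so the first claim follows.

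*The algorithm.* Let $T\ge1$ be an independent geometric time with mean $2\Lambda/\epsilon$. By (2), $\mathbb EV_T/\mathbb ET$ is within $\epsilon/2$ of $\gamma_C$. For each initial pair, $V_T$ is the value of a two-state Sum-automaton over the edges of $\mathcal M$. Apply Lemma 7 and average over the stationary distribution, which is computable exactly. ∎

**Theorem 9.** *Fix an automaton with at most two states. The following can be approximated in time polynomial in $|\mathcal M|$ and the binary lengths of $\epsilon$ and $\lambda$:*

1. *its expected value as a Sum-automaton;*
2. *its expected value and its distribution as a LimAvg-automaton.*

*Proof.* For the sum, the subset construction detects whether the expectation is infinite. If it is finite, Lemma 7 applies.

For the limit average, compute approximations $\tilde\gamma_C$ by Lemma 8. Let $Y$ be the least $\tilde\gamma_C$ over the components in which some run eventually stays, and let $Y=\infty$ if there is no run. Almost surely, $Y$ and the value of the word are both infinite or differ by at most $\epsilon$.

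For each $x$, the event $Y\le x$ is recognised by a four-state Büchi automaton over the edges of $\mathcal M$. This automaton guesses a point after which the run uses only transitions inside components with $\tilde\gamma_C\le x$. Since its number of states is constant, the probability of the event can be computed exactly in polynomial time [4, Section 10.3]. This gives the distribution of $Y$, and answers both questions. ∎

## 6 Sum-automata given in the input

The proof of the #P upper bound in [12, Section 5] discards all words longer than $C\cdot\mathrm{len}(\epsilon)+1$. Here $2^{-C}$ is a lower bound on the positive probabilities, and $\mathrm{len}(\epsilon)$ is the binary length of $\epsilon$. A similar polynomial cut-off is used for the expected value.

However, a chain that stops with probability $2^{-C}$ in each step produces words of length about $2^C$. The discarded words can thus carry almost all of the probability. Truncation works when long words are negligible, as under the uniform distribution. We now show what long words can compute in general.

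Let #TISP be the class of functions that count the witnesses, of a given polynomial length, accepted by a deterministic verifier that uses polynomial space and time $N^{O(\log N)}$ on inputs of length $N$. This class contains #P.

**Key ideas.** A chain that guesses a computation of superpolynomial length is right with too small a probability. We therefore guess it in pieces, and repeat each piece until about one attempt is correct. The chain cannot tell which attempt this is.

The automaton keeps three alternatives, indexed by a sign. A correct attempt records its result in the differences between their weights. An incorrect attempt changes all three weights by the same amount, and so leaves the record intact. The correct pieces are then combined in the same way. Each level multiplies the length of the computation by a polynomial, but multiplies the number of states only by three. The probability of a correct attempt is the same at all positive levels.

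### 6.1 The Markov chain

Fix a one-tape verifier and an input. Configurations are words of polynomial length $n$ over a fixed alphabet $\Gamma$. We identify them with the integers $0,\dots,B-1$, where $B=|\Gamma|^n$. Each symbol of the next configuration depends on three adjacent symbols of the current one. Extend this local rule arbitrarily to obtain a map $F$ on all of $\Gamma^n$.

We may assume that there is a single accepting configuration and that $F$ fixes it. Let $m\ge2$ be the length of the input, and choose $d=O(\log m)$, $d\ge1$, such that the verifier halts within $m^d$ steps. Define
$$\mathrm{code}(x,y)=m(B^2+Bx+y).$$
Codes are distinct multiples of $m$ in $[mB^2,2mB^2)$. Hence a sum of codes is itself a code only if it has exactly one term.

We define random words called *attempts* and *lists* by induction on their level. Each has an integer *content*, denoted $\mathrm{cont}$. Put $\rho_0=1$, and $\rho_j=(4mB^2)^{-m}$ for $j\ge1$.

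- An **attempt of level 0** spells out $x$ and $F(x)$ in parallel, for a uniformly random $x$. It is always *valid*, and its content is $\mathrm{code}(x,F(x))$.

- A **list of level $j$** is a sequence of independent attempts of level $j$. Before each attempt, including the first, the list ends with probability $\rho_j/(1+\rho_j)$. Its content is the sum of the contents of its attempts.

- An **attempt of level $j\ge1$** has the form
$$\mathsf{open}_j\,\langle t_0,y_0\rangle\ \ u_1\ \mathsf{next}_j\,\langle t_1,y_1\rangle\ \cdots\ u_k\ \mathsf{next}_j\,\langle t_k,y_k\rangle .$$
The $u_i$ are lists of level $j-1$, and the $y_i$ are uniformly random configurations. We have $t_0=0$, and each later $t_i$ is uniform in $\{1,\dots,m\}$. All choices are independent, and $k$ is the first index with $t_k=m$. The attempt is *valid* if
$$t_i=t_{i-1}+1\quad\text{and}\quad\mathrm{cont}(u_i)=\mathrm{code}(y_{i-1},y_i)\qquad\text{for all } 1\le i\le k.$$
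Its content is $\mathrm{code}(y_0,y_k)$ if it is valid, and $0$ otherwise.

We call $\langle t,y\rangle$ a *claim*. It is spelled with $n$ letters, each of which names the level, the number $t$, a position and the symbol of $y$ at that position. Letters of level 0 also name their position.

A chain of polynomial size generates these words. At level 0 it stores a position and three symbols. At higher levels it forgets each claim after spelling it. A finished list therefore always returns to the same state of the next level, and one copy of each level suffices. Moves that spell nothing emit a neutral letter.

**Lemma 10.** *An attempt of level $j$ is valid with probability $\rho_j$. A list of level $j$ has content $\mathrm{code}(x,y)$ with probability $1/(4B)$ if $y=F^{m^j}(x)$, and with probability $0$ otherwise.*

*Proof.* We also show that, conditioned on validity, an attempt has content $\mathrm{code}(x,F^{m^j}(x))$ with $x$ uniform. Both statements about attempts are clear at level 0.

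Assume them at level $j$. At each step of a list, ending and producing a valid attempt have the same probability $\rho_j/(1+\rho_j)$. So the list has exactly one valid attempt with probability $1/4$. Only then is its content a code. This proves the statement about lists.

Now consider an attempt of level $j+1$ with $y_0=x$. It is valid exactly when, for $i=1,\dots,m$, the $i$-th claim is $\langle i,F^{im^j}(x)\rangle$ and $u_i$ has the matching content. This has probability
$$\Big(\frac1{mB}\cdot\frac1{4B}\Big)^m=\rho_{j+1}$$
for every $x$. The last configuration is then $F^{m^{j+1}}(x)$. ∎

The chain $\mathcal M$ produces one attempt of level $d$ and stops, with two changes at that level only. The first configuration is the initial one for a uniformly random witness, and the last is the accepting one. Suppose that witnesses have $z$ bits and that $f$ of them are accepted. The last configuration no longer needs to be guessed, so the calculation above gives
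$$\mathbb P(\text{the top attempt is valid})=2^{-z}B\rho_d\,f. \tag{3}$$

### 6.2 The automata

We first express validity by linear equations. Put
$$\alpha(t,y)=m(B^2+By)-t-1,\qquad\beta(t,y)=my+t .$$
The $i$-th *defect* of an attempt is the integer
$$
\begin{aligned}
\Delta_i&=\mathrm{cont}(u_i)-\alpha(t_{i-1},y_{i-1})-\beta(t_i,y_i)\\
&=\big(\mathrm{cont}(u_i)-\mathrm{code}(y_{i-1},y_i)\big)-(t_i-t_{i-1}-1).
\end{aligned}
$$
The first bracket is a multiple of $m$, and the second has absolute value less than $m$. So an attempt is valid if and only if all its defects vanish.

We define two automata, $\mathcal B_0$ and $\mathcal B_1$. Their states are the tuples
$$(s_0,\dots,s_{d-1},o)\in\{-1,0,1\}^{d+1}.$$
The zero tuple is initial, and all states are accepting. Only two kinds of letters change the state, and both have weight zero.

- On $\mathsf{open}_j$, the automaton chooses $s_{j-1}$ freely. We say that it *trusts* the attempt if it chooses $0$, and *audits* it otherwise.
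- On $\mathsf{next}_j$, it copies $s_{j-1}$ to $o$. If $s_{j-1}\ne0$, it then chooses a new $s_{j-1}\in\{-1,1\}$.

All other letters are loops, so the automata are total. The neutral letter has weight zero.

Put $K_j=(4mB^2)^{d-1-j}$ for $0\le j<d$. We give the total weight of each spelled object. Each total is affine in the digits of the configurations, so it can be distributed over the letters. Below, $[\,\cdot\,]$ is $1$ if the condition holds and $0$ otherwise.

- An attempt of level 0 has weight $s_0K_0\,\mathrm{code}(x,F(x))$.
- In an audited attempt of level $j$, the claim $\langle t,y\rangle$ has weight
$$-K_{j-1}\big([t>0]\,o\,\beta(t,y)+[t<m]\,s_{j-1}\,\alpha(t,y)\big).$$
- In a trusted attempt of level $j<d$, the first and last claims together have weight
$$K_j\big(s_j\,\mathrm{code}(y_0,y_k)-2mB^2\big).$$
They are recognised by $t=0$ and $t=m$. The other claims have weight zero.
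- In a trusted attempt of level $d$, the first claim has weight $-e$ in $\mathcal B_e$. The other claims have weight zero.

**Lemma 11.**

1. *For every attempt or list $u$ of level $j<d$, there is a number $g(u)$ such that, from every state, the least weight of a run on $u$ is $g(u)+s_jK_j\,\mathrm{cont}(u)$.*
2. *For every word $w$ produced by $\mathcal M$, the difference $\mathcal L_{\mathcal B_0}(w)-\mathcal L_{\mathcal B_1}(w)$ is $1$ if $w$ is valid, and $0$ otherwise.*

*Proof.* Runs on an attempt or list of level $j$ do not change $s_j,\dots,s_{d-1}$. Part 1 holds for attempts of level 0, with $g=0$. It passes from attempts to lists by addition, because the least weight on each attempt depends on the starting state only through $s_j$.

Consider an attempt $u$ of level $j\ge1$, and put $G=\sum_i g(u_i)$. A run that audits $u$ chooses a sign $\sigma_i\in\{-1,1\}$ freely for each list $u_i$. By induction, the best such run has weight
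$$G+K_{j-1}\min_{\sigma}\sum_i\sigma_i\Delta_i=G-K_{j-1}\sum_i|\Delta_i| .$$
The best run that trusts $u$ has weight $G+\tau$, where $\tau$ is the total weight of the claims in trust mode. Thus the least weight on $u$ is
$$G+\min\Big(-K_{j-1}\sum_i|\Delta_i|,\ \tau\Big). \tag{4}$$

We always have $-K_{j-1}\le\tau\le0$. For $j<d$, this holds because codes are smaller than $2mB^2$ and $K_{j-1}=4mB^2K_j$. For $j=d$, it holds because $\tau=-e$ and $K_{d-1}=1$.

If $u$ is invalid, then $\sum_i|\Delta_i|\ge1$, and the first term attains the minimum in (4). The result is independent of $s_j$ when $j<d$, and of $e$ when $j=d$, as required.

If $u$ is valid, then (4) equals $G+\tau$. For $j<d$ this is $(G-2mB^2K_j)+s_jK_j\,\mathrm{cont}(u)$. For $j=d$ it is $G-e$. Both parts follow. ∎

### 6.3 The lower bound

**Theorem 12.** *For total Sum-automata given in the input with binary integer weights, both of the following problems are #TISP-hard:*

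1. *approximating the expected value with $\epsilon=1$;*
2. *approximating the distribution with $\lambda=1/2$ and $\epsilon=1/4$.*

*Proof.* The automata have $3^{d+1}=m^{O(1)}$ states. The alphabet and the chain have polynomial size, and all weights and probabilities have polynomially many bits.

Multiply all weights by the integer $8\cdot2^z/(B\rho_d)$, which also has polynomially many bits. The expectations $E_e=\mathbb E_{\mathcal M}(\mathcal B_e)$ are finite by Fact 1. By (3) and Lemma 11,
$$E_0-E_1=8f .$$
Two queries with error $1$ therefore determine $f$. This proves Part 1.

For Part 2, fix $e$ and an integer $t$. Add a new letter that leads from every state to the initial state with weight $-t$. Let the chain produce independent words of $\mathcal M$, each followed by this letter. The contributions of these words are independent and have mean $E_e-t$. By Facts 1 and 2, one distribution query of polynomial size gives the sign of $E_e-t$ whenever $|E_e-t|\ge1$.

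Fact 1 also bounds $|E_e|$ by $2^{\mathrm{poly}(m)}$. Binary search thus finds an integer $t$ with the answer "positive" at $t$ and the answer "negative" at $t+1$. Then $t-1<E_e<t+2$. We obtain each $E_e$ within $3/2$, hence $8f$ within $3$, and hence $f$. ∎

**Corollary 13.** *Suppose that either approximation problem for total Sum-automata over arbitrary terminating chains can be solved in polynomial time with a #P oracle. Then every language decidable simultaneously in polynomial space and time $N^{O(\log N)}$ belongs to $\mathrm P^{\#\mathrm P}$. In particular, $\mathrm{DSPACE}(\log^2N)\subseteq\mathrm P^{\#\mathrm P}$ and $\mathrm L\ne\mathrm P^{\#\mathrm P}$.*

*Proof.* Apply Theorem 12 with the empty witness. A halting machine with space $O(\log^2N)$ runs in time $N^{O(\log N)}$. The space hierarchy theorem gives $\mathrm L\subsetneq\mathrm{DSPACE}(\log^2N)$. ∎

To our knowledge, the inclusions and the separation in Corollary 13 are all open. The corollary does not refute the #P upper bound unconditionally. Our construction also does not give PSPACE-hardness, because the number of states triples with each level. The exact complexity of the two problems remains open.

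## References

1. S. Almagor, U. Boker, O. Kupferman. What's decidable about weighted automata? *ATVA*, 2011.
2. A. Amarilli, M. Monet, H. Sagar. Path length existence problems in bounded-treewidth probabilistic graphs. arXiv:2610.17887, 2026.
3. S. Arora, Y. Rabani, U. Vazirani. Simulating quadratic dynamical systems is PSPACE-complete. *STOC*, 1994.
4. C. Baier, J.-P. Katoen. *Principles of Model Checking.* MIT Press, 2008.
5. V. Blondel, S. Gaubert, J. Tsitsiklis. Approximating the spectral radius of sets of matrices in the max-algebra is NP-hard. *IEEE Transactions on Automatic Control* 45(9), 2000.
6. K. Chatterjee, T. A. Henzinger, J. Otop. Quantitative automata under probabilistic semantics. *Logical Methods in Computer Science* 15(3), 2019.
7. L. Daviaud, P. Guillon, G. Merlet. Comparison of max-plus automata and joint spectral radius of tropical matrices. *MFCS*, 2017. arXiv:1612.02647.
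8. C. Haase, S. Kiefer. The odds of staying on budget. *ICALP*, 2015.
9. T. A. Henzinger, P. Kebis, N. Mazzocchi, N. E. Saraç. Quantitative language automata. *CONCUR*, 2025. Extended version: arXiv:2506.05158.
10. R. Impagliazzo, R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences* 62(2), 2001.
11. J. F. C. Kingman. The ergodic theory of subadditive stochastic processes. *Journal of the Royal Statistical Society B* 30(3), 1968.
12. J. Michaliszyn, J. Otop. Non-deterministic weighted automata evaluated over Markov chains. *Journal of Computer and System Sciences* 108, 2020. doi:10.1016/j.jcss.2019.10.001. Section numbers refer to the arXiv version.
13. W. J. Savitch. Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences* 4(2), 1970.
14. A. Stewart, K. Etessami, M. Yannakakis. Upper bounds for Newton's method on monotone polynomial systems, and P-time model checking of probabilistic one-counter automata. *Journal of the ACM* 62(4), 2015.
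15. L. J. Stockmeyer, A. R. Meyer. Word problems requiring exponential time. *STOC*, 1973.
16. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM Journal on Computing* 8(3), 1979.
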